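# A Short Proof of the Robustness Trade-off in Covering Games with Stubborn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**
In covering games, a utility rule that guards against stubborn agents may lose efficiency when no such agents appear. Ferguson and Marden characterized this trade-off for games with arbitrarily many regular agents, at most $m\ge 1$ stubborn agents, and a common non-negative local utility rule. We give a short, self-contained proof of their theorem, with one misprinted constant corrected. A single equilibrium estimate, valid for any number of stubborn agents, replaces their four smoothness lemmas. A single inequality between the nominal and robust prices of anarchy then gives both the converse and tightness. The converse is proved for every non-negative rule, whereas the original argument is written out only for rules with a prescribed tail.

**Keywords** Price of anarchy · Utility design · Covering games · Stubborn agents

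## 1 Introduction

A multi-agent system can be coordinated by giving each agent a local utility function and letting the agents settle at an equilibrium. Such a design is judged by its price of anarchy, the fraction of the optimal welfare that every equilibrium is guaranteed to collect. When some agents may be defective, the designer has two guarantees to weigh: the nominal one, and the one that survives the defects.

Ferguson and Marden [1] study this question for stubborn agents, which appear to use resources but contribute no welfare. Their main result [1, Theorem 2] gives the trade-off between the two guarantees in covering games. Its proof assigns a four-part label to each resource and obtains smoothness constants for two rules in two settings. It then interpolates between these four estimates and checks tightness on examples. The converse is carried out for rules that agree with the nominal optimum at all loads above $m$, with a remark that other rules can be treated similarly. We know of no other proof of the theorem.

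Earlier work on the nominal setting supplies several of our ingredients. In [2], Gairing introduces the rule with price of anarchy $1-1/e$ and controls efficiency through the differences $jf(j)-f(j+1)$. Our Lemma 1 extends his bound to stubborn agents, using the familiar summation of equilibrium conditions [7, 8]. The exact nominal price of anarchy is found in [5, Theorem 2] for non-increasing rules and in [4, Theorem 3] for non-negative rules. The latter contains claims (ii) and (iii) in our Lemma 2, which we prove directly. The authors of [3, 5] unroll the same recursion to obtain trade-offs with transient efficiency and with the price of stability. Two of our three games are Examples A and C of [1], and the third is a standard star (compare [3, Fig. 3]).

The simplification rests on two observations. First, stubborn agents can be counted as part of the load on a resource, after which their number matters only on resources left uncovered. One estimate therefore handles all the interpolating rules in both settings. Second, the nominal guarantee of an arbitrary rule bounds $f(m+1)/f(1)$ from above, and this ratio in turn bounds the robust guarantee. Section 2 sets up the model, and Sect. 3 states the theorem and two corollaries. The whole proof of the theorem is in Appendix A.

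## 2 Preliminaries

A covering game has a finite set $N$ of regular agents and a finite set $\mathcal R$ of resources with values $v_r>0$. Agent $i$ picks an action $a_i$ from a non-empty set $\mathcal A_i\subseteq 2^{\mathcal R}$. With $v(S)=\sum_{r\in S}v_r$, the welfare of a joint action $a$ is $W(a)=v(\bigcup_i a_i)$. We assume that the optimal welfare is positive.

A *local utility rule* is any function $f:\{1,2,\dots\}\to\mathbb R_{\ge0}$. If resource $r$ is used by $|a|_r$ regular agents and occupied by $d_r$ stubborn agents, the utilities are

$$U_i(a)=\sum_{r\in a_i}v_r\,f(|a|_r+d_r).$$

An *equilibrium* is a joint action $a$ with $U_i(a)\ge U_i(b_i,a_{-i})$ for all $i\in N$ and $b_i\in\mathcal A_i$. One always exists, namely a maximizer of Rosenthal's potential $\sum_r v_r\sum_{j=1}^{|a|_r}f(j+d_r)$ [6].

Let $P_k(f)$ be the infimum of $W(a)/\max_bW(b)$ over all equilibria $a$ of all covering games with $d_r\in\{0,\dots,k\}$ for every $r$. This is the price of anarchy written $\mathrm{PoA}(\mathcal G^k_f)$ in [1]. As in [1, Appendix B], the number of regular agents is unrestricted. We call $P_0(f)$ the nominal guarantee and $P_m(f)$ the robust guarantee.

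Define

$$g(j)=\frac1j+\frac1{j(j+1)}+\frac1{j(j+1)(j+2)}+\cdots=(j-1)!\sum_{i\ge j}\frac1{i!}.\tag{1}$$

The series shows that $g$ is positive and decreasing, that $g(1)=e-1$, and that $jg(j)=1+g(j+1)$. Gairing's rule is $f^0=cg$ with $c=1/(e-1)$. It satisfies $f^0(1)=1$ and

$$jf^0(j)=c+f^0(j+1)\qquad\text{for all } j\ge1.\tag{2}$$

## 3 The Trade-off with Stubborn Agents

### 3.1 Nominal and Robust Guarantees

The following is Theorem 2 of [1], with the constant in (3) corrected as explained below.

**Theorem 1** *Let $m\ge1$, $t\in[0,1]$, and $\Gamma_m=mf^0(m)-1=m!\,\frac{e-\sum_{i=0}^{m-1}1/i!}{e-1}-1$. Every local utility rule $f$ with*

$$P_m(f)\ge\frac{\Gamma_m+\frac{e-2}{e-1}}{1+t\Gamma_m}\tag{3}$$

*satisfies*

$$P_0(f)\le\frac{(e-1)(1+t\Gamma_m)}{1+(e-1)(1+t\Gamma_m)},\tag{4}$$

*and (4) is strict whenever (3) is strict. Both hold with equality for the rule*

$$f^t(j)=f^0(j)-\max\Big\{t\Big(f^0(j)-\frac mj f^0(m)\Big),\,0\Big\}.\tag{5}$$

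Throughout, we abbreviate

$$s=1+t\Gamma_m\in(0,1],\qquad q=f^0(m+1).$$

By (2), $q=\Gamma_m+1-c=\Gamma_m+\frac{e-2}{e-1}$. The right-hand sides of (3) and (4) are therefore $q/s$ and $s/(s+c)$.

In [1, Eq. (13)], the constant $\frac{e-2}{e-1}$ is printed as $\frac e{e-1}$. That would make the threshold $(q+2c)/s>1$, which no rule can reach. The intended value is $q/s$. It is the quantity computed in Part 1 of the proof in [1], and for $m=2$, $t=0$ it equals $(2e-5)/(e-1)\approx0.2541$, the number reported in [1, Sect. 4.1]. Since the correction lowers the threshold, Theorem 1 also contains the implication as printed.

### 3.2 The Full Frontier and Bounded Populations

Small changes to the proof give two further statements, neither of which is needed for Theorem 1. Both are proved in Appendix B. The first says that the Pareto frontier does not extend beyond $t\in[0,1]$.

**Corollary 1** *Let $m\ge1$. For every local utility rule $f$ there is $t\in[0,1]$ with $P_0(f)\le P_0(f^t)$ and $P_m(f)\le P_m(f^t)$.*

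The second treats a bounded number of agents, using the finite form of Gairing's rule [1, Eq. (12)].

**Corollary 2** *Let $n>m\ge1$, and restrict $P_0$ and $P_m$ to games with at most $n$ regular agents. For $j\le n$, put*

$$g_n(j)=(j-1)!\Big(\frac1{(n-1)(n-1)!}+\sum_{i=j}^{n-1}\frac1{i!}\Big).$$

*Redefine $c=1/g_n(1)$ and $f^0=cg_n$. Define $f^t(j)$ by (5) for $j\le n$, and set $f^t(j)=f^t(n)$ for $j>n$. Then Theorem 1 holds with right-hand sides $q/s$ in (3) and $s/(s+c)$ in (4), where $s=f^t(1)$ and $q=f^0(m+1)$.*

## 4 Conclusion

The trade-off of [1] is governed by two values of the utility rule. The value $f(1)$ is the reward for covering an empty resource, and $f(m+1)$ is the reward for covering one that only appears to be occupied. Robustness requires the second to be large relative to the first, while nominal efficiency limits their ratio. The rules $f^t$ meet both constraints exactly.

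## Appendix A: Proof of Theorem 1

We use one lemma for each direction. The first bounds the price of anarchy from below for any number of stubborn agents.

**Lemma 1** *Let $f$ be a positive, non-increasing rule such that*

$$jf(j)\le f(1)\quad\text{and}\quad jf(j)\le c+f(j+1)\qquad\text{for all }j\ge1.\tag{A1}$$

*Then, for every $k\ge0$,*

$$P_k(f)\ge\frac{f(k+1)}{\max\{f(1),\,c+f(k+1)\}}.$$

*Proof* Let $a$ be an equilibrium and $b$ an optimal joint action, covering the sets $A$ and $B$ respectively. Let $\ell_r=|a|_r+d_r$ be the total load on $r$. A unilateral deviation raises each load by at most one, and $|a|_r\le\ell_r$. Hence

$$\sum_{r\in B}v_rf(\ell_r+1)\le\sum_{i}U_i(b_i,a_{-i})\le\sum_iU_i(a)\le\sum_{r\in A}v_r\,\ell_rf(\ell_r).$$

Move the terms with $r\in A\cap B$ from the left side to the right and apply (A1). Since $\ell_r=d_r\le k$ on $B\setminus A$, we obtain

$$f(k+1)\,v(B\setminus A)\le f(1)\,v(A\setminus B)+c\,v(A\cap B).$$

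Adding $f(k+1)\,v(A\cap B)$ to both sides gives $f(k+1)\,v(B)\le\max\{f(1),\,c+f(k+1)\}\,v(A)$. □

The second lemma assumes nothing about the shape of the rule.

**Lemma 2** *Every local utility rule $f$ with $P_0(f)>0$ satisfies*

$$P_m(f)\le g(m+1)\Big(\frac1{P_0(f)}-1\Big).$$

*Proof* If $f(1)=0$, a lone agent is indifferent between any two resources, so $P_0(f)=0$. We may therefore rescale $f$ so that $f(1)=1$, which changes no equilibrium. Put $\kappa=1/P_0(f)-1\ge0$. Without stubborn agents, $W(b)\le(1+\kappa)W(a)$ for every equilibrium $a$ and every joint action $b$. We make three claims, the last two for all $j\ge1$.

(i) $P_m(f)\le f(m+1)$. A lone agent chooses between a resource of value $1$ holding $m$ stubborn agents and an empty resource of value $u>f(m+1)$. It prefers the latter, so $P_m(f)\le u$ for every such $u$.

(ii) $(j-1)f(j)\le\kappa$. We may assume $f(j)>0$. Each of $j$ agents chooses between one shared resource of value $1$ and a private resource of value $f(j)$. All agents on the shared resource is an equilibrium of welfare $1$. Moving all but one of them gives welfare $1+(j-1)f(j)$.

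(iii) $\gamma:=jf(j)-f(j+1)\le\kappa$. We may assume $\gamma>0$. Take $j+1$ agents, shared resources $r_1,\dots,r_{j+1}$ of value $1$, and private resources $p_1,\dots,p_{j+1}$ of value $\gamma$. Agent $i$ chooses between $\{r_l:l\ne i\}$ and $\{r_i,p_i\}$. If all take their first action, each earns $jf(j)$, and a deviation earns $f(j+1)+\gamma=jf(j)$. This is an equilibrium of welfare $j+1$, while the second actions give welfare $(j+1)(1+\gamma)$.

By (iii), $f(j)\le(\kappa+f(j+1))/j$. Applying this for $j=m+1,\dots,L$ in turn gives

$$f(m+1)\le\kappa\sum_{i=m+1}^{L}\frac{m!}{i!}+\frac{m!}{L!}\,f(L+1).\tag{A2}$$

By (ii), $f(L+1)\le\kappa$, so the last term vanishes as $L\to\infty$. Thus $f(m+1)\le\kappa\,g(m+1)$, and (i) completes the proof. □

*Proof of Theorem 1*

*Part 1 Lower Bound.* By (2), $jf^0(j)$ is positive and decreasing in $j$. Definition (5) can be written

$$jf^t(j)=(1-t)\,jf^0(j)+t\min\{jf^0(j),\,mf^0(m)\}.$$

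So $jf^t(j)$ is positive and non-increasing, and hence so is $f^t(j)$. Moreover, $f^t(1)=s$, and $f^t(j)=f^0(j)$ for $j\ge m$. In particular, the first condition in (A1) holds.

The second condition is affine in $t$, so it suffices to check $t=0$ and $t=1$. If $t=0$ or $j\ge m$, it is the identity (2). If $t=1$ and $j<m$, then

$$jf^1(j)=mf^0(m)=c+f^1(m+1)\le c+f^1(j+1).$$

Finally, $f^t(m+1)=q$ and $c+q=mf^t(m)\le s$. Lemma 1 with $k=m$ and with $k=0$ now gives

$$P_m(f^t)\ge\frac qs,\qquad P_0(f^t)\ge\frac s{s+c}.\tag{A3}$$

*Part 2 Converse and Tightness.* Let $f$ satisfy (3), that is, $P_m(f)\ge q/s$. If $P_0(f)=0$, then (4) holds strictly. Otherwise, since $g(m+1)=q/c$, Lemma 2 gives

$$\frac1{P_0(f)}\ge1+\frac cq\,P_m(f)\ge1+\frac cs.$$

This is (4), and it is strict if (3) is strict. Applied to $f=f^t$, this conclusion forces equality in both parts of (A3). □

## Appendix B: Proofs of the Corollaries

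*Proof of Corollary 1* We first show that $f^0$ maximizes $P_0$ and $f^1$ maximizes $P_m$. If $P_0(f)>0$, starting the iteration (A2) at $j=1$ gives $1\le\kappa g(1)$. Hence $P_0(f)\le1/(1+c)=P_0(f^0)$.

If $P_m(f)>0$, the game in (i) shows that $f(m+1)>0$. Rescale so that $f(m+1)=1$, and place $m$ stubborn agents on every private resource in the games of (ii) and (iii). Each private resource again pays exactly its value, so both claims hold with $\kappa=1/P_m(f)-1$. Then (A2) gives $1\le\kappa g(m+1)$, that is, $P_m(f)\le q/(q+c)=P_m(f^1)$.

Now take $t=0$ if $P_m(f)\le P_m(f^0)$. Otherwise, by continuity of $q/s$ in $t$, some $t\in[0,1]$ has $P_m(f)=P_m(f^t)$, and Theorem 1 gives $P_0(f)\le P_0(f^t)$. □

*Proof of Corollary 2* In the series (1), replace each factor $l$ of each denominator by $\min\{l,n\}$. The new sum equals $g_n(j)$ for $j\le n$ and $1/(n-1)$ for $j\ge n$. This extends $g_n$ to a positive, non-increasing function with

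$$\min\{j,n\}\,g_n(j)=1+g_n(j+1).$$

With at most $n$ regular agents we have $|a|_r\le\min\{\ell_r,n\}$, so Lemma 1 needs (A1) only with $\min\{j,n\}f(j)$ in place of $jf(j)$. For $f^t$ and $j\le n$, these conditions are checked exactly as in Part 1. For $j>n$ they coincide with those for $j=n$. Thus (A3) holds.

In Lemma 2, games with at most $n$ agents give (i), claim (ii) for $j=n$, and claim (iii) for $j<n$. Claim (ii) reads $f(n)\le\kappa g_n(n)$, and downward induction with (iii) gives $f(m+1)\le\kappa g_n(m+1)$. So Lemma 2 holds with $g_n$ in place of $g$, and Part 2 applies unchanged. □
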